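\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\wt}{wt}

\title[SDP formulations without SOS-convexity]{Without SOS-Convexity, SDP Formulations of Robust Convex Quartic Multiobjective Problems Have Size $(1/\eps)^{\Theta(n)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we determine the worst-case size of semidefinite programming (SDP) formulations of robust multiobjective problems whose data are convex quartics. For SOS-convex quartics, a single moment-SDP of polynomial size is known to be exact for all positive weighted sums of the objectives. We construct problems with $n$ variables, linear objectives, one uncertain convex quartic constraint and an uncertainty spectrahedron of order $O(n)$, for which every SDP formulation of accuracy $\eps\le\eps_0$ has size $(1/\eps)^{\Omega(n)}$. A grid in the objective space attains this bound up to the constant in the exponent. Nevertheless, each weighted-sum problem is solvable in time polynomial in $n$ and $\log(1/\eps)$. Under polyhedral uncertainty, we obtain the lower bound $2^{\Omega(n)}$ at a fixed accuracy. We further show that an exact formulation need not exist when the uncertainty set is a Euclidean ball.
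\end{abstract}

\maketitle

\section{Introduction}\label{sect:1}

Robust optimization protects a decision against all values of the data in a given uncertainty set \cite{BEN}, and its adjustable version postpones part of the decision until the data are known \cite{BGGN}. The resulting problems have infinitely many constraints. The usual way to solve them is to replace these constraints, once and for all, by a linear matrix inequality with auxiliary variables. This is especially useful when there are several objectives, because one reformulation then serves every weighting of the objectives.

We consider the affinely adjustable robust two-stage convex polynomial multiobjective problem of Jiang, Hong and Yang \cite{JHY}:
\begin{align*}
\min_{x\in\R^n,\,y^0,\,W}\quad
&\Bigl(\max_{u\in U}\bigl\{f_r(x,u)+v_r^\top(y^0+Wu)\bigr\}\Bigr)_{r=1,\ldots,p}
\tag{RTCP}\label{RTCP}\\
\text{s.t.}\qquad
&g_j(x,u)+\theta_j^\top(y^0+Wu)\le0,\quad j=1,\ldots,q,\ \forall u\in U.
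\end{align*}
Here $f_r$ and $g_j$ are affine in $u$, and for each $u\in U$ they are convex polynomials on $\R^n$. The uncertainty set is a bounded spectrahedron
\[
U=\Bigl\{u\in\R^s \Bigm| H_0+\sum_{i=1}^s u_iH_i\succeq0\Bigr\}.
\]
Its \emph{order} is the order of the symmetric matrices $H_i$, and it is \emph{strictly feasible} if the matrix inequality holds strictly at some point. The Geoffrion properly efficient solutions of problem \eqref{RTCP} are the minimizers of the weighted sums of the objectives with strictly positive weights; see \cite{Geo} and \cite[Proposition~4.1]{JHY}.

The optimality conditions in \cite{JHY} hold for all convex polynomial data. The exact moment-SDP formulation \cite[Theorem~4.2]{JHY} requires the data to be SOS-convex, that is, to have Hessians that are sums of squares. The same hypothesis, introduced by Helton and Nie \cite{HN}, underlies other exact reformulations of robust polynomial problems, e.g., \cite{JLV,DCJL}. It is natural to ask whether it is a limitation of the moment construction only. Does some other SDP, exact or approximate, work for all convex data?

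Existing results do not settle this question. On the positive side, Nie \cite{Nie} showed that strict matrix concavity on a compact domain can replace SOS-concavity in a polynomial matrix inequality, with no explicit bound on the size of the SDP. On the negative side, some convex forms are not sums of squares \cite{Ble,Sau}, but this defeats only the basic moment relaxation. Convex semialgebraic sets without any semidefinite representation were found by Scheiderer \cite{Sch}, and they include certain hyperbolicity cones \cite{OAIhyp}. Lower bounds on the size of SDP formulations of combinatorial problems were proved in \cite{LRS}, and exponential bounds were recently obtained for perfect matching \cite{OAImatch} and for constraint satisfaction \cite{KL}. To our knowledge, no obstruction to general SDP formulations was known for problem \eqref{RTCP}.

The difficulty is that convexity must hold at every point of a spectrahedron of small order. By duality, the convexity of the data then has a small semidefinite certificate. One therefore needs a family of polynomials whose second derivatives are easy for SDP, although their values are not.

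\subsection*{Contributions}
By an SDP formulation we mean any SDP in which the weights enter affinely, either in the objective or in the constraints, and whose value approximates that of the weighted-sum problem (Definition~\ref{def:formulation}). Our main results are as follows.
\begin{itemize}
\item[(C1)] We construct instances of problem \eqref{RTCP} with convex quartic data and an uncertainty set of order $O(n)$ for which every $\eps$-accurate SDP formulation has size at least $\eps^{-cn}$, for all $\eps\le\eps_0$. Here $c,\eps_0>0$ are absolute constants. Discretization gives size at most $\eps^{-2n}$ (Theorem~\ref{thm:main}). If the data were SOS-convex, size $O(n^2)$ would suffice for an exact formulation. Each weighted-sum problem is solvable in polynomial time (Theorem~\ref{thm:instance}).
\item[(C2)] For the same data and a polytope of uncertainty with $O(n)$ facets, accuracy $\eps_0$ requires size $2^{\Omega(n)}$ (Theorem~\ref{thm:polytope}).
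\item[(C3)] There is an instance with convex quartic data and a Euclidean ball of uncertainty that has no exact SDP formulation (Theorem~\ref{thm:ball}).
\end{itemize}

The main new ingredient is a quartic $P(\xi_1,\ldots,\xi_b,\tau)$ with two opposite properties. Its Hessian form in $\xi$ is a sum of squares whenever the direction is confined to a plane in each block $\xi_j$. Yet its nonnegativity cannot be proved by squares whose terms involve only a small fraction of the blocks. We let the uncertainty act through $\xi_j=x_j-\sigma_jx_j'-a_j$. Differentiation in $(x_j,x_j')$ only produces directions in a plane, which gives convexity on a small spectrahedron. The translations $a_j$ nevertheless expose all of $P$.

Several tools come from earlier work. The sum-of-squares lower bound follows Grigoriev \cite{Gri}, Schoenebeck \cite{Scho} and Tulsiani \cite{Tul}, with Reed--Solomon constraints as in \cite{BCGVZ}. Passing from such a bound to arbitrary SDPs is the strategy of \cite{LRS}. Our Proposition~\ref{prop:lifting} is a continuous variant of the product averaging theorem of \cite{OAImatch}. The last step in the proof of (C3) is the local argument of \cite{Sch}.

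\subsection*{Outline}
In Sect.~\ref{sect:2}, we define SDP formulations and relate them to matrix factorizations. In Sect.~\ref{sect:3}, we construct the instances and prove that they are convex and solvable in polynomial time. In Sect.~\ref{sect:4}, we prove the size bounds and treat polyhedral and ellipsoidal uncertainty. Sect.~\ref{sect:5} concludes the paper.

\section{Preliminaries}\label{sect:2}

We write $[b]:=\{1,\ldots,b\}$, and $\one$ is the vector of ones. The nonnegative and strictly positive orthants are $\R^p_+$ and $\R^p_{++}$, and $\mathbb S^N_+$ is the cone of positive semidefinite matrices of order $N$. We use $\langle A,B\rangle:=\tr(A^\top B)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_{\rm op}$ is the operator norm.

Let $\mathcal Y\subseteq\R^p$ be the set of objective vectors of the feasible points of problem \eqref{RTCP}. It is semialgebraic. We assume that it is nonempty and compact, as it is in all our instances. The value of the weighted-sum problem is
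\[
\val(\alpha):=\min_{z\in\mathcal Y}\alpha^\top z,\qquad \alpha\in\R^p_{++}.
\]

\begin{definition}[Spectrahedral shadow]
A spectrahedral shadow of size $N$ is an affine image of a set $\{\zeta\mid\mathcal A(\zeta)\succeq0\}$, where $\mathcal A$ is an affine map from a Euclidean space to the symmetric matrices of order $N$.
\end{definition}

Several matrix inequalities are combined in one block-diagonal matrix. Linear equations can be eliminated and do not count toward the size.

\begin{definition}[SDP formulation]\label{def:formulation}
An SDP formulation of size $N$ of problem \eqref{RTCP} is a function of one of the forms
\[
v(\alpha)=\inf\{\alpha^\top z\mid z\in S\}
\qquad\text{or}\qquad
v(\alpha)=\sup\{\mu\mid(\alpha,\mu)\in S\},
\]
where $S$ is a spectrahedral shadow of size $N$ in $\R^p$ or in $\R^{p+1}$, respectively. It is $\eps$-accurate if
\[
|v(\alpha)-\val(\alpha)|\le\eps\,\one^\top\alpha,\qquad\forall\alpha\in\R^p_{++},
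\]
and exact if this holds with $\eps=0$.
\end{definition}

The first form covers moment relaxations and the second covers their SOS duals. The set $S$ may depend on the instance and on $\eps$ in any way, and no recovery of solutions is required. The only restriction is that one set serves all weights. Some such restriction is needed, since any single number is the value of a trivial SDP. For SOS-convex quartic data and a strictly feasible $U$ of order $k$, the moment-SDP of \cite[Theorem~4.2]{JHY} is an exact formulation of size $\binom{n+2}{2}+(p+q)k+q$.

Discretization gives the following upper bound.

\begin{lemma}\label{lem:grid}
If $\mathcal Y\subseteq[-1,1]^p$ and $\eps>0$, then there is an $\eps$-accurate SDP formulation of size at most $\lceil2/\eps\rceil^p$.
\end{lemma}

\begin{proof}
Divide $[-1,1]^p$ into $\lceil2/\eps\rceil^p$ equal cubes. Choose a point of $\mathcal Y$ in each cube that meets $\mathcal Y$, and let $S$ be the convex hull of these points. It is an affine image of a simplex, and every point of $\mathcal Y$ is within $\eps$ of $S$ in the maximum norm.
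\end{proof}

The next lemma adapts the factorization theorem of \cite{GPT} to our setting.

\begin{lemma}\label{lem:factor}
Suppose that problem \eqref{RTCP} has an $\eps$-accurate SDP formulation of size $N$, where $\eps\ge0$. Then there exist an integer $N'$, a semialgebraic map $A:\mathcal Y\to\mathbb S^{N'}_+$ and a map $B:\R^p_{++}\to\mathbb S^{N'}_+$ such that
\begin{equation}\label{eq:factor}
\alpha^\top z-\val(\alpha)+3\eps\,\one^\top\alpha=\langle A(z),B(\alpha)\rangle,
\qquad\forall z\in\mathcal Y,\ \alpha\in\R^p_{++}.
\end{equation}
If $\eps>0$, one can take $N'\le N+p+2$.
\end{lemma}

\begin{proof}
Consider a nonempty shadow $S'=\{\pi(\zeta)\mid\mathcal A(\zeta)\succeq0\}$. After restricting $\zeta$ to the affine hull of the feasible points and removing the common kernel of the matrices $\mathcal A(\zeta)$, the matrix inequality is strictly feasible. By SDP duality, every affine function $\ell$ that is nonnegative on $S'$ satisfies $\ell(\pi(\zeta))=\langle\mathcal A(\zeta),B_\ell\rangle+c_\ell$ for some $B_\ell\succeq0$ and $c_\ell\ge0$. Thus the values of such functions at the points of $S'$ have a positive semidefinite factorization whose order exceeds the size of $S'$ by at most one.

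Let $\eps>0$. For a formulation of the first form, take $S':=S+\R^p_+$, which has size $N+p$. We claim that $z+\eps\one\in\operatorname{cl}S'$ for $z\in\mathcal Y$. Otherwise some $\alpha\in\R^p_+$ satisfies $\inf_{z'\in S'}\alpha^\top z'>\alpha^\top(z+\eps\one)$. Since $v(\one)$ is finite, the same holds for $\alpha+t\one$ with small $t>0$, which contradicts $\eps$-accuracy. Hence $z+2\eps\one\in S'$. The function $z'\mapsto\alpha^\top z'-\val(\alpha)+\eps\one^\top\alpha$ is nonnegative on $S'$, and its value at $z+2\eps\one$ is the left side of \eqref{eq:factor}.

For the second form, take $S':=(S-\{0\}\times\R_+)\cap(\R^p_+\times\R)$, which has size $N+p+1$. It contains $(\alpha,\val(\alpha)-2\eps\one^\top\alpha)$ for all $\alpha\in\R^p_{++}$. For $z\in\mathcal Y$, the function $(\alpha,\mu)\mapsto\alpha^\top(z+\eps\one)-\mu$ is nonnegative at the points of $S'$ with $\alpha\in\R^p_{++}$, and these points are dense in $S'$. Evaluation again gives the left side of \eqref{eq:factor}.

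If $\eps=0$, the same arguments apply to $\operatorname{cl}S'$, which is a spectrahedral shadow by \cite{GN}.

Finally, choose finitely many weights $\alpha^i$ such that the matrices $B(\alpha^i)$ span all the matrices $B(\alpha)$. Replace $A(z)$ by the positive semidefinite matrix of least norm that satisfies \eqref{eq:factor} for these weights. This preserves \eqref{eq:factor} for all weights and makes $A$ semialgebraic.
\end{proof}

We also use a standard rescaling of factorizations; compare \cite{BDP}.

\begin{lemma}\label{lem:rescale}
Let $(A_i)$ and $(B_j)$ be nonempty families in $\mathbb S^N_+$ with $0<\langle A_i,B_j\rangle\le M$. By applying one linear map to all $A_i$ and another to all $B_j$, we obtain positive semidefinite matrices with the same inner products and with $\tr A_i\le N$ and $\tr B_j\le M$.
\end{lemma}

\begin{proof}
As long as one of the families has a common kernel vector, compress both families to its orthogonal complement. Afterwards each family has a positive definite finite sum. Hence the closed convex hull of the $A_i$ is compact, and the determinant attains its maximum on it at some $\bar A\succ0$. Replace $A_i$ by $\bar A^{-1/2}A_i\bar A^{-1/2}$ and $B_j$ by $\bar A^{1/2}B_j\bar A^{1/2}$. The first trace bound is the optimality condition for $\bar A$, and the second is $\langle\bar A,B_j\rangle\le M$.
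\end{proof}

\section{A Class of Robust Convex Quartic Multiobjective Problems}\label{sect:3}

This section constructs the instances. We fix a sufficiently large prime $d$ and put $\F:=\mathbb Z/d\mathbb Z$. All constants may depend on $d$, but not on the even integer $b$, which is assumed to be sufficiently large.

Consider a $d$-regular graph on $[b]$. We write $j\sim i$ for adjacency and list the neighbors of $i$ as $\nu(i,t)$, $t\in\F$. Given \emph{shifts} $c_{it}\in\F$, a \emph{line at $i$} is a map
\[
L(t)=l_0+l_1t+c_{it},\qquad l_0,l_1\in\F.
\]
The $d^2$ lines at $i$ form a set $\mathcal L_i$, and these sets are regarded as disjoint. The agreement of an \emph{assignment} $\beta\in\F^b$ with $L\in\mathcal L_i$ is
\[
\agr_L(\beta):=\tfrac1d\,\bigl|\{t\in\F\mid\beta_{\nu(i,t)}=L(t)\}\bigr|.
\]
We call $i$ \emph{heavy} for $\beta$ if $\agr_L(\beta)>1/100$ for some $L\in\mathcal L_i$.

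\begin{lemma}\label{lem:graph}
There is $\eta\in(0,1)$ such that, for all large even $b$, the graph and the shifts can be chosen with the following properties.
\begin{itemize}
\item[(G1)] All adjacency eigenvalues but the largest have modulus at most $2\sqrt d$.
\item[(G2)] If $I\subseteq[b]$ and $|I|\le\eta b$, then at least $(d-\frac54)|I|$ vertices have a neighbor in $I$.
\item[(G3)] For every assignment, at most $b/\sqrt d$ vertices are heavy.
\end{itemize}
\end{lemma}

\begin{proof}
With probability tending to one, a random $d$-regular graph satisfies (G1) by Friedman's theorem \cite{Fri}, and it satisfies (G2) for a suitable $\eta$ by \cite[Theorem~4.16]{HLW}. Fix such a graph and choose the shifts independently and uniformly. For a fixed $\beta$, the vertices are heavy independently. With $k:=\lceil d/100\rceil$, each is heavy with probability at most
\[
d^2\binom dk d^{-k}\le\frac{d^2}{k!}\le(4d)^{-\sqrt d},
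\]
since $d$ is large. Thus more than $b/\sqrt d$ vertices are heavy with probability at most $2^b(4d)^{-b}$. Summing over the $d^b$ assignments, we see that (G3) fails with probability at most $2^{-b}$.
\end{proof}

Fix such a choice. We index the coordinates of $\R^d$ by $\F$, with standard basis $(e_k)_{k\in\F}$, and let $\Pi$ be the orthogonal projection onto $\one^\perp\subseteq\R^d$. For $\xi=(\xi_1,\ldots,\xi_b)\in(\R^d)^b$ and $L\in\mathcal L_i$, define
\[
Q_i(\xi):=\frac1d\sum_{j\sim i}\|\xi_j\|^2,
\qquad
\ell_L(\xi):=\frac1d\sum_{t\in\F}\bigl\langle\Pi\xi_{\nu(i,t)},e_{L(t)}\bigr\rangle.
\]
For $t\ne t'$, the pair $(L(t),L(t'))$ runs once through $\F^2$ as $L$ runs through $\mathcal L_i$. The cross terms in the following sum therefore vanish, and
\begin{equation}\label{eq:parseval}
\sum_{L\in\mathcal L_i}\ell_L(\xi)^2=\frac1d\sum_{j\sim i}\|\Pi\xi_j\|^2\le Q_i(\xi).
\end{equation}
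An assignment $\beta$ is encoded by $e_\beta:=(e_{\beta_1},\ldots,e_{\beta_b})$, so that
\begin{equation}\label{eq:encode}
Q_i(e_\beta)=1,\qquad\ell_L(e_\beta)=\agr_L(\beta)-\tfrac1d.
\end{equation}
Our quartic form is
\begin{equation}\label{eq:P}
P(\xi,\tau):=\sum_{i=1}^bP_i(\xi,\tau),
\qquad
P_i(\xi,\tau):=Q_i(\xi)^2+\tau^2Q_i(\xi)-4\tau\sum_{L\in\mathcal L_i}\ell_L(\xi)^3.
\end{equation}
The next lemma will control its cubic terms.

\begin{lemma}\label{lem:weights}
Let $\rho_1,\ldots,\rho_b$ be probability distributions on $\F$, and put $\agr_L(\rho):=\frac1d\sum_t\rho_{\nu(i,t)}(L(t))$ for $L\in\mathcal L_i$. Then there exist $\kappa_{ij}\ge0$, $j\sim i$, such that $\sum_{i\sim j}\kappa_{ij}\le1/54$ for each $j$, and
\[
\sum_{L\in\mathcal L_i}\agr_L(\rho)\,\ell_L(w)^2\le\sum_{j\sim i}\kappa_{ij}\|w_j\|^2,
\qquad\forall i\in[b],\ w\in(\R^d)^b.
\]
\end{lemma}

\begin{proof}
The number $\agr_L(\rho)$ is the mean of $\agr_L(\beta)$ when each $\beta_j$ has distribution $\rho_j$. By averaging the numbers $\kappa_{ij}$, it suffices to treat a single assignment $\beta$.

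If $\agr_L(\beta)>1/100$, then \eqref{eq:encode} and $d\ge200$ give
\[
\agr_L(\beta)\le100\agr_L(\beta)^2\le400\,\ell_L(e_\beta)^2.
\]
By \eqref{eq:parseval}, the agreements of all such lines at $i$ sum to at most $400$. Let $M$ be the adjacency matrix divided by $d$, with the rows of the vertices that are not heavy replaced by zero. Since $|\ell_L(w)|\le\frac1d\sum_{j\sim i}\|w_j\|$, another use of \eqref{eq:parseval} gives
\begin{equation}\label{eq:lightheavy}
\sum_{L\in\mathcal L_i}\agr_L(\beta)\,\ell_L(w)^2
\le\frac{Q_i(w)}{100}+400\Bigl(\sum_jM_{ij}\|w_j\|\Bigr)^2.
\end{equation}
By (G1), the adjacency matrix divided by $d$ differs from $\one\one^\top/b$ by at most $2d^{-1/2}$ in operator norm. Hence (G3) yields $\|M\|_{\rm op}\le d^{-1/4}+2d^{-1/2}\le2d^{-1/4}$. Put
\[
\mu:=8d^{-1/2},\qquad\psi:=\sum_{k\ge0}(M^\top M/\mu)^k\one.
\]
The series converges, $\psi$ has positive entries, and $M^\top M\psi\le\mu\psi$ entrywise. By the Cauchy--Schwarz inequality,
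\[
\Bigl(\sum_jM_{ij}\|w_j\|\Bigr)^2\le(M\psi)_i\sum_j\frac{M_{ij}}{\psi_j}\|w_j\|^2.
\]
In view of \eqref{eq:lightheavy}, we may take $\kappa_{ij}:=\frac1{100d}+400(M\psi)_iM_{ij}/\psi_j$. Indeed, $\sum_{i\sim j}\kappa_{ij}\le\frac1{100}+400\mu\le\frac1{54}$ for large $d$.
\end{proof}

We now establish the first of the two properties of $P$.

\begin{proposition}[SOS-convexity along planes]\label{prop:planes}
Let $V_1,\ldots,V_b\subseteq\R^d$ be subspaces of dimension at most two. Then
\[
w^\top\nabla^2_\xi P(\xi,\tau)\,w=\sum_{i=1}^bS_i(\xi,\tau,w),
\qquad\forall\xi,\ \forall\tau,\ \forall w\in V_1\times\cdots\times V_b,
\]
where each $S_i$ is a sum of squares of quadratic forms in $\tau$ and $(\xi_j,w_j)_{j\sim i}$. In particular, $P$ is convex in $\xi$ and nonnegative.
\end{proposition}

\begin{proof}
Let $\Pi_j$ be the orthogonal projection onto a two-dimensional subspace containing $\Pi V_j$. Then
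\[
\rho_j(k):=\tfrac13\bigl(\|\Pi_je_k\|^2+\tfrac1d\bigr)
\]
is a probability distribution on $\F$, and $\langle\Pi w_j,e_k\rangle^2\le3\rho_j(k)\|w_j\|^2$ for $w_j\in V_j$. Put $\gamma_L:=3\agr_L(\rho)>0$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:gamma}
\ell_L(w)^2\le\gamma_LQ_i(w),\qquad\forall L\in\mathcal L_i,\ w\in V_1\times\cdots\times V_b.
\end{equation}
Let $Q_i(\xi,w)$ be the symmetric bilinear form of $Q_i$. With all sums taken over $L\in\mathcal L_i$, differentiation gives
\[
w^\top\nabla^2_\xi P_i\,w
=8Q_i(\xi,w)^2+4Q_i(\xi)Q_i(w)+2\tau^2Q_i(w)-24\tau\sum_L\ell_L(\xi)\ell_L(w)^2.
\]
Completing the squares, we obtain
\begin{equation}\label{eq:certificate}
\begin{aligned}
w^\top\nabla^2_\xi P_i\,w={}&8Q_i(\xi,w)^2+4Q_i(w)\Bigl(Q_i(\xi)-\sum_L\ell_L(\xi)^2\Bigr)\\
&+\sum_L\frac4{\gamma_L}\bigl(\gamma_LQ_i(w)-\ell_L(w)^2\bigr)\ell_L(\xi)^2\\
&+\sum_L\frac4{\gamma_L}\ell_L(w)^2\bigl(\ell_L(\xi)-3\gamma_L\tau\bigr)^2\\
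&+\tau^2\Bigl(2Q_i(w)-36\sum_L\gamma_L\ell_L(w)^2\Bigr).
\end{aligned}
\end{equation}
By \eqref{eq:parseval} and \eqref{eq:gamma}, each term in the first three lines is a square or a product of two positive semidefinite quadratic forms. It is therefore a sum of squares of the required kind.

Since $\sum_iQ_i(w)=\sum_j\|w_j\|^2$, the sum over $i$ of the last line of \eqref{eq:certificate} is $\tau^2$ times
\[
108\sum_i\Bigl(\sum_{j\sim i}\kappa_{ij}\|w_j\|^2-\sum_{L\in\mathcal L_i}\agr_L(\rho)\ell_L(w)^2\Bigr)
+\sum_j\Bigl(2-108\sum_{i\sim j}\kappa_{ij}\Bigr)\|w_j\|^2.
\]
With $\kappa_{ij}$ from Lemma~\ref{lem:weights}, each summand is a positive semidefinite quadratic form that involves only neighbors of one vertex. This proves the representation.

Every $w$ lies in some product of planes, so $P$ is convex in $\xi$. Since $P$ and $\nabla_\xi P$ vanish at $\xi=0$, it follows that $P\ge0$.
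\end{proof}

The second property is that the inequality $P\ge0$ has no proof of low degree. We say that a function on $\F^b$ has \emph{degree at most $K$} if it is a sum of functions that each depend on at most $K$ coordinates. From now on,
\[
K:=\lfloor\eta b/8\rfloor\ge d.
\]

\begin{proposition}[A pseudo-expectation]\label{prop:pseudo}
There is a linear functional $\pE$ on the real functions of $\beta\in\F^b$ such that
\begin{itemize}
\item[(i)] $\pE1=1$, and $|\pE\Phi|\le d^b\max|\Phi|$ for all $\Phi$;
\item[(ii)] $\pE\Phi^2\ge0$ whenever $\Phi$ has degree at most $K$;
\item[(iii)] $\pE\,P(e_\beta,1)\le-b$.
\end{itemize}
\end{proposition}

\begin{proof}
We follow the construction of \cite{Gri,Scho,Tul}. A \emph{check} is a vector $(\delta_t)_{t\in\F}$ over $\F$ with $\sum_t\delta_t=\sum_tt\delta_t=0$. A nonzero check has at least three nonzero entries. For a family $\delta=(\delta_{it})$ consisting of one check for each $i\in[b]$, let $|\delta|$ be the number of its nonzero checks. Define $\partial\delta\in\F^b$ and $c(\delta)\in\F$ by
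\[
(\partial\delta)_j:=\sum_{(i,t):\,\nu(i,t)=j}\delta_{it},\qquad c(\delta):=\sum_{i,t}\delta_{it}c_{it}.
\]
Writing $\wt$ for the number of nonzero entries, we claim that
\begin{equation}\label{eq:boundary}
|\delta|\le\eta b\quad\Longrightarrow\quad\wt(\partial\delta)\ge|\delta|/2.
\end{equation}
Let $I$ be the set of vertices with a nonzero check. By (G2), $\nu$ maps the $d|I|$ pairs in $I\times\F$ onto at least $(d-\frac54)|I|$ vertices. Hence at most $\frac52|I|$ of these pairs share their image with another one. At least $3|I|$ pairs have $\delta_{it}\ne0$, and \eqref{eq:boundary} follows.

Call $\zeta\in\F^b$ \emph{derivable} if $\wt(\zeta)\le2K$ and $\zeta=\partial\delta$ with $|\delta|\le4K$. By \eqref{eq:boundary} and $8K\le\eta b$, this $\delta$ is unique. Let $\mathbf e(k):=\exp(2\pi\mathrm ik/d)$ and $\chi_\zeta(\beta):=\mathbf e(\zeta^\top\beta)$. Define $\pE\chi_\zeta:=\mathbf e(c(\delta))$ if $\zeta$ is derivable and $\pE\chi_\zeta:=0$ otherwise, and extend linearly. Since $\pE\chi_{-\zeta}$ is the conjugate of $\pE\chi_\zeta$, the functional is real on real functions. Fourier expansion gives (i).

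Among vectors of weight at most $K$, call $\zeta$ and $\zeta'$ equivalent if $\zeta-\zeta'$ is derivable. Suppose that $\zeta-\zeta'$ and $\zeta'-\zeta''$ are derived from $\delta$ and $\delta'$. Then $|\delta+\delta'|\le8K$, and \eqref{eq:boundary} improves this to $|\delta+\delta'|\le4K$. Thus the relation is transitive, and $\pE\chi_{\zeta-\zeta''}=\pE\chi_{\zeta-\zeta'}\,\pE\chi_{\zeta'-\zeta''}$ within a class. Consequently, the matrix $(\pE\chi_{\zeta-\zeta'})$ is block diagonal with positive semidefinite blocks of rank one. This proves (ii).

Fix $i$. By (ii) and $K\ge d$, the restriction of $\pE$ to functions of $(\beta_j)_{j\sim i}$ is the expectation for a probability distribution. The indicator of the event that $t\mapsto\beta_{\nu(i,t)}$ belongs to $\mathcal L_i$ is the average of $\mathbf e(-c(\delta))\chi_{\partial\delta}$ over the families $\delta$ supported at $i$. This event therefore has probability one. When it occurs, one line at $i$ has agreement $1$, the $d-1$ parallel lines have agreement $0$, and all others have agreement $1/d$. By \eqref{eq:encode},
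\[
\pE\,P_i(e_\beta,1)=2-4\Bigl(\bigl(1-\tfrac1d\bigr)^3-\tfrac{d-1}{d^3}\Bigr)\le-1.
\]
Summing over $i$ gives (iii).
\end{proof}

We next turn $P$ into an uncertain constraint. Introduce decision variables $x,x'\in(\R^d)^b$ and parameters $\omega=(\tau,\sigma,a)\in\R\times\R^b\times(\R^d)^b$, and substitute
\begin{equation}\label{eq:subst}
\xi_j:=x_j-\sigma_jx_j'-a_j,\qquad j\in[b].
\end{equation}
Let $\omega_i:=(\tau,(\sigma_j,a_j)_{j\sim i})$, and let $\mathcal M_i$ be the set of monomials of degree at most four in $\omega_i$. Its cardinality $J$ is a constant. Expand
\[
P_i(\xi,\tau)=R\sum_{\m\in\mathcal M_i}\m(\omega)\,g_{i\m}(x,x').
\]
Up to the names of the variables, there is only a bounded number of different polynomials $P_i$. We can thus choose a constant positive integer $R$ such that $|g_{i\m}|\le\frac12$ whenever $\|(x,x')\|_\infty\le3$.

The uncertain parameter $u$ has one coordinate $u_\m$ for each nonconstant monomial $\m\in\bigcup_i\mathcal M_i$, and we set $u_\m:=1$ for the constant monomial. Let $\Lambda_u$ be the linear functional with $\Lambda_u(\m)=u_\m$. Let $M_i(u)$ be the moment matrix $(u_{\m\m'})$ indexed by the monomials of degree at most two in $\omega_i$. Define
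\[
U:=\{u\mid\|u\|_\infty\le1,\ M_i(u)\succeq0,\ i\in[b]\}.
\]
If all coordinates of $\omega$ lie in $(0,1)$, then $u(\omega):=(\m(\omega))_\m$ belongs to $U$. Let $\hat u$ be the mean of $u(\omega)$ over this unit cube. Our problem is
\begin{align*}
\min_{x,\,x',\,z}\quad&(z_{i\m})_{i\in[b],\,\m\in\mathcal M_i}\tag{RQP}\label{RQP}\\
\text{s.t.}\quad&g(x,x',z,u):=\sum_{i=1}^b\sum_{\m\in\mathcal M_i}u_\m\bigl(g_{i\m}(x,x')-z_{i\m}\bigr)\le0,\quad\forall u\in U,\\
&\|(x,x')\|_\infty\le3,\qquad\|z\|_\infty\le1.
\end{align*}
It has $n=(2d+J)b$ variables and $p=Jb$ objectives, and its data are rational. The recourse coefficients $v_r$ and $\theta_j$ are zero, so our results do not depend on the class of second-stage decision rules.

\begin{theorem}[Convexity and tractability]\label{thm:instance}
The following statements hold.
\begin{itemize}
\item[(i)] The set $U$ is a bounded, strictly feasible spectrahedron of order $O(n)$.
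\item[(ii)] For every $u\in U$, $g(\cdot,u)$ is a convex polynomial on $\R^n$ of degree at most four. Thus \eqref{RQP} is an instance of problem \eqref{RTCP}.
\item[(iii)] Problem \eqref{RQP} satisfies the Slater condition. For rational weights $\alpha$, its weighted-sum problem can be solved to accuracy $\eps$ in time polynomial in $n$, $\log(1/\eps)$ and the bit length of $\alpha$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) There are $b$ moment matrices of constant order and $O(b)$ bounds on coordinates. All these inequalities are strict at $\hat u$.

(ii) We have $g=R^{-1}\Lambda_u(P(\xi,\tau))-\sum_{i,\m}u_\m z_{i\m}$. Fix a point $(x,x',z)$ and a direction $(\dot x,\dot x',\dot z)$. The second derivative of $g$ in this direction is
\[
R^{-1}\Lambda_u\bigl(w^\top\nabla^2_\xi P(\xi,\tau)\,w\bigr),
\qquad w_j:=\dot x_j-\sigma_j\dot x'_j.
\]
For every $\sigma_j$, the vector $w_j$ lies in $V_j:=\operatorname{span}\{\dot x_j,\dot x_j'\}$. Moreover, $\xi_j$ and $w_j$ are affine in $(\sigma_j,a_j)$. By Proposition~\ref{prop:planes}, the argument of $\Lambda_u$ is a sum of squares of polynomials of degree at most two, each in one of the groups $\omega_i$. Since $M_i(u)\succeq0$ for all $i$, the second derivative is nonnegative.

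(iii) Take $x=x'=0$ and $z_{i\m}=g_{i\m}(0,0)$, and then add $\frac14$ to the $b$ coordinates $z_{i\m}$ with constant $\m$. At this point the box constraints are strict and $g=-b/4$ for every $u$.

The set $U$ contains a cube of constant side centered at $\hat u$. Hence the ellipsoid method evaluates the convex function $G:=\max_{u\in U}g(\cdot,u)$ to any prescribed accuracy in polynomial time. On the box, $G$ is $O(b)$-Lipschitz in the maximum norm, so the feasible set contains a cube of constant side centered at the Slater point. By convexity and the Slater condition, approximate values of $G$ give a weak membership oracle for the feasible set. Linear optimization over a centered convex body with such an oracle takes polynomial time \cite[Sect.~4.3]{GLS}.
\end{proof}

\section{Size Bounds for SDP Formulations}\label{sect:4}

We first show that averaging along the fibers of \eqref{eq:subst} turns any positive semidefinite factor into an approximate sum of squares of low degree. Fix $0<h\le(4d)^{-2}$ and put
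\[
\lambda:=(4d\sqrt h)^{-1}\ge1,\qquad\mathcal X:=\R^d\times(0,1)^d,\qquad\Omega:=(0,1)\times\R^d.
\]
The matrix-valued functions in the next two results are bounded Borel functions with bounded support, and $\|A\|_{L^2}^2:=\int\|A\|^2$. For such a function $A$ on $\mathcal X$ and for $k\in\F$, define functions on $\Omega$ by
\[
TA(\sigma,a):=\int_{(0,1)^d}A(a+\sigma x',x')\,dx',
\qquad
T_kA(\sigma,a):=TA(\sigma,a+he_k).
\]
The following estimate is an elementary form of velocity averaging \cite{GLPS}.

\begin{lemma}\label{lem:averaging}
We have $\|TA\|_{L^2}\le\|A\|_{L^2}$ and $\|T_kA-TA\|_{L^2}\le4\sqrt h\,\|A\|_{L^2}$.
\end{lemma}

\begin{proof}
We may argue entry by entry. The first inequality follows from Jensen's inequality and the translation invariance of $da$. For the second, take unitary Fourier transforms in $a$ and in the first argument of $A$. Then
\[
\widehat{TA}(\sigma,\zeta)=\int_{(0,1)^d}e^{\mathrm i\sigma\zeta^\top x'}\widehat A(\zeta,x')\,dx'.
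\]
Suppose that $\zeta_k\ne0$. Apply Jensen's inequality in the coordinates of $x'$ other than $x'_k$, and Plancherel's theorem in $x'_k$. This gives
\[
\int_0^1|\widehat{TA}(\sigma,\zeta)|^2\,d\sigma\le\frac{2\pi}{|\zeta_k|}\int_{(0,1)^d}|\widehat A(\zeta,x')|^2\,dx'.
\]
The transform of $T_kA-TA$ is $(e^{\mathrm ih\zeta_k}-1)\widehat{TA}$, and $|e^{\mathrm ih\zeta_k}-1|^2\le2h|\zeta_k|$. Integration over $\zeta$ yields $\|T_kA-TA\|_{L^2}^2\le4\pi h\|A\|_{L^2}^2$.
\end{proof}

For a function $A$ on $\mathcal X^b$ and $\beta\in\F^b$, let $T_\beta A$ be the function on $\Omega^b$ obtained by applying $T_{\beta_j}$ in the $j$-th variable for every $j$. As in \cite{OAImatch}, the next proof treats one variable at a time and controls the Frobenius norm of a weighted Gram matrix. We use matrix square roots in place of the orthogonal splitting employed there.

\begin{proposition}[Low-degree approximation]\label{prop:lifting}
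Let $A:\mathcal X^b\to\mathbb S^N_+$. There exists $(\sigma,a)\in(0,1)^b\times(0,1)^{db}$ with the following property. For every $B\in\mathbb S^N_+$, there is a sum $\Psi$ of squares of functions of degree at most $K$ such that
\[
\bigl|\langle T_\beta A(\sigma,a),B\rangle-\Psi(\beta)\bigr|
\le2\cdot4^b\lambda^{-K/2}\|A\|_{L^2}\|B\|,\qquad\forall\beta\in\F^b.
\]
\end{proposition}

\begin{proof}
We need the known inequality
\begin{equation}\label{eq:sqrt}
\|(G-H)^2\|\le\|G^2-H^2\|,\qquad G,H\succeq0;
\end{equation}
see \cite{Ando}. To verify it, use a basis in which $G-H$ is diagonal, with entries $\delta_i$. Then $(G^2-H^2)_{ii}=\delta_i(G+H)_{ii}$ and $(G+H)_{ii}\ge|\delta_i|$, which gives \eqref{eq:sqrt}.

First let $A$ be a positive semidefinite function on $\mathcal X$, of any order. On $\Omega$, define $G_*:=(TA)^{1/2}$ and $G_k:=(T_kA)^{1/2}$, and form the block row
\[
Y:=\bigl[\,G_*,\ \bigl(\sqrt\lambda\,(G_k-G_*)\bigr)_{k\in\F}\,\bigr],
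\qquad A':=Y^\top Y.
\]
Let $\phi_k:=e_*+\lambda^{-1/2}e_k\in\R^{\{*\}\cup\F}$. Since $Y(\phi_k\otimes I)=G_k$, we have
\begin{equation}\label{eq:onestep}
(\phi_k\otimes I)^\top A'\,(\phi_k\otimes I)=T_kA,\qquad\forall k\in\F.
\end{equation}
Moreover, \eqref{eq:sqrt} gives
\[
\|A'\|=\|YY^\top\|=\Bigl\|G_*^2+\lambda\sum_k(G_k-G_*)^2\Bigr\|
\le\|TA\|+\lambda\sum_k\|T_kA-TA\|.
\]
By Lemma~\ref{lem:averaging} and the choice of $\lambda$, it follows that $\|A'\|_{L^2}\le2\|A\|_{L^2}$. This bound does not depend on the order of $A$.

Now let $A$ be defined on $\mathcal X^b$. Apply the construction $A\mapsto A'$ in the first variable, with the others fixed. Then apply it to the result in the second variable, and so on. After $b$ steps we obtain a positive semidefinite function $A^{(b)}$ on $\Omega^b$ with $\|A^{(b)}\|_{L^2}\le2^b\|A\|_{L^2}$. Multiplication by constant matrices commutes with averaging, so \eqref{eq:onestep} gives
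\[
T_\beta A=(\phi(\beta)\otimes I)^\top A^{(b)}(\phi(\beta)\otimes I),
\qquad\phi(\beta):=\phi_{\beta_b}\otimes\cdots\otimes\phi_{\beta_1}.
\]
The unit cube has measure one. It therefore contains a point $(\sigma,a)$ at which $Z:=A^{(b)}(\sigma,a)$ satisfies $\|Z\|\le2^b\|A\|_{L^2}$. At this point,
\[
\langle T_\beta A(\sigma,a),B\rangle=\langle Z,\phi(\beta)\phi(\beta)^\top\otimes B\rangle.
\]

The entries of $\phi(\beta)$ are indexed by words in $(\{*\}\cup\F)^b$. An entry whose word has $l$ letters from $\F$ depends on only $l$ coordinates of $\beta$. Let $\phi'(\beta)$ be obtained by replacing the entries with $l>K$ by zero. Then
\[
\|\phi'\|^2\le\|\phi\|^2\le2^b,\qquad
\|\phi-\phi'\|^2=\sum_{l>K}\binom bl\lambda^{-l}\le2^b\lambda^{-K}.
\]
The function $\Psi:=\langle Z,\phi'\phi'^\top\otimes B\rangle$ is a positive semidefinite quadratic form in $\phi'$. Hence it is a sum of squares of functions of degree at most $K$. The error is at most $2\|Z\|\,\|B\|\,\|\phi\|\,\|\phi-\phi'\|$, which is the stated bound.
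\end{proof}

We can now prove the main result. We allow the uncertainty set to shrink slightly, in order to cover polytopes as well.

\begin{theorem}[Optimal size of SDP formulations]\label{thm:main}
There are absolute constants $c>0$ and $\eps_0\in(0,\frac13]$ such that the following holds for all sufficiently large even $b$, with $n=(2d+J)b$, and for all $\eps\in(0,\eps_0]$.
\begin{itemize}
\item[(i)] Every $\eps$-accurate SDP formulation of problem \eqref{RQP} has size at least $\eps^{-cn}$. In particular, there is no exact SDP formulation.
\item[(ii)] There is an $\eps$-accurate SDP formulation of size at most $\eps^{-2n}$.
\end{itemize}
Both size bounds remain true if $U$ is replaced by a spectrahedron $U'$ with
\begin{equation}\label{eq:sandwich}
(1-\eps)U+\eps\hat u\subseteq U'\subseteq U.
\end{equation}
\end{theorem}

\begin{proof}
Assertion (ii) follows from Lemma~\ref{lem:grid}, because $p\le n$ and $\lceil2/\eps\rceil\le\eps^{-2}$. We prove the lower bound for any $U'$ satisfying \eqref{eq:sandwich}, which includes $U'=U$. Suppose that there is an $\eps$-accurate formulation of size $N$. Put
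\[
h:=(6JR\eps)^{1/4},
\]
and take $\eps_0$ small enough that $h\le(4d)^{-2}$.

For $\omega=(h,\sigma,a)$ with $(\sigma,a)$ in the open unit cube, define strictly positive weights by $\alpha(\omega)_{i\m}:=\m(\omega)\le1$. We first bound the optimal value for these weights. By \eqref{eq:sandwich}, $u(\omega)$ is within $\eps$ of $U'$ in the maximum norm. At a feasible point we have $|g_{i\m}-z_{i\m}|\le2$, and hence
\[
R^{-1}P(\xi,h)-\alpha(\omega)^\top z=g(x,x',z,u(\omega))\le2\eps p.
\]
Since $P\ge0$, we get $\val(\alpha(\omega))\ge-2\eps p$. Therefore
\begin{equation}\label{eq:Delta}
\Delta(\omega):=3\eps\,\one^\top\alpha(\omega)-\val(\alpha(\omega))\le5\eps p.
\end{equation}

For $(x,x')\in D:=(0,3)^{db}\times(0,1)^{db}$, the choice $z_{i\m}=g_{i\m}(x,x')$ is feasible. Lemma~\ref{lem:factor} thus gives a factorization of order at most $N':=N+p+2$,
\begin{equation}\label{eq:kernel}
R^{-1}P(\xi,h)+\Delta(\omega)=\langle A(x,x'),B(\omega)\rangle,
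\end{equation}
where $\xi$ is given by \eqref{eq:subst} and $A$ is semialgebraic. For these weights the left side of \eqref{eq:factor} lies in $(0,5p]$. By Lemma~\ref{lem:rescale}, we may assume that $\|A(x,x')\|\le N'$ and $\|B(\omega)\|\le5p$. Extend $A$ by zero to $\mathcal X^b$, so that $\|A\|_{L^2}\le3^{db/2}N'$.

Choose $(\sigma,a)$ by Proposition~\ref{prop:lifting}, and let $\omega:=(h,\sigma,a)$. The matrix $T_\beta A(\sigma,a)$ is an average of $A$ over points with $x_j=a_j+he_{\beta_j}+\sigma_jx'_j$ and $x_j'\in(0,1)^d$. These points lie in $D$, and $\xi=he_\beta$ at all of them. Since $P$ is a quartic form, \eqref{eq:kernel} gives
\[
\Phi(\beta):=\langle T_\beta A(\sigma,a),B(\omega)\rangle
=R^{-1}h^4P(e_\beta,1)+\Delta(\omega)
=6J\eps\,P(e_\beta,1)+\Delta(\omega).
\]
By Proposition~\ref{prop:pseudo}(iii), \eqref{eq:Delta} and $p=Jb$, we have $\pE\Phi\le-\eps p$. On the other hand, the approximant $\Psi$ from Proposition~\ref{prop:lifting} satisfies $\pE\Psi\ge0$ by Proposition~\ref{prop:pseudo}(ii). Using Proposition~\ref{prop:pseudo}(i), we conclude that
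\[
\eps p\le\pE(\Psi-\Phi)\le d^b\cdot2\cdot4^b\lambda^{-K/2}\cdot3^{db/2}N'\cdot5p.
\]
Here $\lambda=(4d)^{-1}(6JR\eps)^{-1/8}$ and $K\le b$. Hence there is a constant $C$, independent of $b$ and $\eps$, such that
\[
N+p+2\ge C^{-b}\eps^{1-K/16}.
\]
For large $b$ we have $K/16-1\ge\eta b/200$ and $2^b\ge p+3$. Decrease $\eps_0$ so that $\eps_0^{-\eta/400}\ge2C$. Then $N+p+2\ge2^b\eps^{-\eta b/400}$, and therefore $N\ge\eps^{-\eta b/400}$. This is the required bound, with $c:=\eta/(400(2d+J))$.

An exact formulation of problem \eqref{RQP} would be $\eps$-accurate for every $\eps>0$, which the bound excludes.
\end{proof}

Exponential size is already forced by linear constraints on the uncertainty.

\begin{theorem}[Polyhedral uncertainty]\label{thm:polytope}
The set $U$ in problem \eqref{RQP} can be replaced by a rational polytope with $O(n)$ facets in such a way that Theorem~\ref{thm:instance} remains true and every $\eps_0$-accurate SDP formulation has size at least $2^{cn}$.
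\end{theorem}

\begin{proof}
Let $u|_i\in\R^{J-1}$ list the coordinates $u_\m$ with $\m\in\mathcal M_i$ nonconstant, where the neighbors of $i$ are ordered by $\nu(i,\cdot)$. Then
\[
U=\{u\mid u|_i\in U_0,\ i\in[b]\}
\]
for a compact convex set $U_0$ that depends on neither $i$ nor $b$. The point $\hat u_0:=\hat u|_i$ is also independent of $i$ and $b$, and it is interior to $U_0$. Hence the compact set $(1-\eps_0)U_0+\eps_0\hat u_0$ lies in the interior of $U_0$, and it is contained in a rational polytope $U_0'\subseteq U_0$.

The polytope $U':=\{u\mid u|_i\in U_0',\ i\in[b]\}$ has $O(b)$ facets and satisfies \eqref{eq:sandwich} with $\eps=\eps_0$. It lies in $U$ and contains a cube of constant side centered at $\hat u$, so the proof of Theorem~\ref{thm:instance} applies. Theorem~\ref{thm:main} gives the lower bound $\eps_0^{-cn}\ge2^{cn}$.
\end{proof}

We finally consider ellipsoidal uncertainty, which is the setting of both examples in \cite{JHY}. The proof does not use Sect.~\ref{sect:3}.

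\begin{theorem}[Ellipsoidal uncertainty]\label{thm:ball}
There is an instance of problem \eqref{RTCP} with linear objectives, box constraints and one uncertain convex quartic constraint, such that $U$ is the Euclidean unit ball of $\R^{273}$, the Slater condition holds, and no exact SDP formulation exists.
\end{theorem}

\begin{proof}
Let $l:=272$. By \cite[Theorem~1.2]{Sau}, there is a convex quartic form $\varphi$ on $\R^l$ that is not a sum of squares. Write
\[
\tfrac12a^\top\nabla^2\varphi(x)a=(a\otimes x)^\top E\,(a\otimes x)
\]
with $E$ symmetric, and put $\mu:=\|E\|_{\rm op}$. The bilinear map $C(a,x):=(\mu I-E)^{1/2}(a\otimes x)$ satisfies
\begin{equation}\label{eq:complete}
\tfrac12a^\top\nabla^2\varphi(x)a+\|C(a,x)\|^2=\mu\|a\|^2\|x\|^2.
\end{equation}
For $x\in\R^l$ and $w\in\R^{l^2}$, define $\psi=(\psi_0,\ldots,\psi_{l+1})$ by
\[
\psi_0:=\varphi(x)+\|w\|^2,\quad
\psi_i:=-\partial_i\varphi(x)-2w^\top C(e_i,x)\ \ (i\in[l]),\quad
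\psi_{l+1}:=\mu\|x\|^2.
\]
Let $\gamma(a):=(1,a,\|a\|^2)$. Expanding $\varphi(x-a)$ and using \eqref{eq:complete}, we obtain
\begin{equation}\label{eq:ballidentity}
\gamma(a)^\top\psi(x,w)=\varphi(x-a)+\|w-C(a,x)\|^2+\nabla\varphi(a)^\top x-\varphi(a).
\end{equation}
The right side is convex in $(x,w)$.

Put $\Gamma(u):=(1+u_{l+1},u_1,\ldots,u_l,1-u_{l+1})$. If $\|u\|=1$ and $u_{l+1}\ne-1$, then $\Gamma(u)=(1+u_{l+1})\gamma(a)$ with $a=(u_1,\ldots,u_l)/(1+u_{l+1})$, and every $a\in\R^l$ arises in this way. Taking limits and convex combinations, we see that $\Gamma(u)^\top\psi$ is convex for all $u$ in the unit ball $U$.

Consider the problem in $X=(x,w,z)$ with objective vector $(X,-X)$ and constraints
\[
\Gamma(u)^\top\bigl(\psi(x,w)-z\bigr)\le0,\ \forall u\in U,\qquad
\|(x,w)\|_\infty\le1,\qquad\|z\|_\infty\le R_0,
\]
where $R_0>1$ bounds $\|\psi\|_\infty$ on the unit box. The point $x=0$, $w=0$, $z=(1,0,\ldots,0,1)$ is a Slater point.

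For $(a,\bar w)$ in the open unit box, put $\tilde w:=\bar w-C(a,a)$ and define the affine function
\[
\ell(X):=\gamma(a)^\top z-\nabla\varphi(a)^\top x+\varphi(a)-2\tilde w^\top\bigl(w-C(a,x)\bigr)+\|\tilde w\|^2.
\]
By \eqref{eq:ballidentity}, every feasible point satisfies
\begin{equation}\label{eq:ballslack}
\ell(X)\ge\varphi(x-a)+\|w-\bar w-C(a,x-a)\|^2,
\end{equation}
with equality if $z=\psi(x,w)$. The convex form $\varphi$ is nonnegative, so the minimum of $\ell$ on the feasible set is zero. Every linear function of $X$ is a strictly positive combination of the objectives. Thus $\ell(X)=\alpha^\top(X,-X)-\val(\alpha)$ for some strictly positive $\alpha$.

Suppose that an exact formulation exists. By Lemma~\ref{lem:factor}, the right side of \eqref{eq:ballslack} then equals
\[
\langle A(x,w),B(a,\bar w)\rangle=\bigl\|A(x,w)^{1/2}B(a,\bar w)^{1/2}\bigr\|^2
\]
on the unit box, with $A$ semialgebraic. The semialgebraic map $A^{1/2}$ is of class $C^2$ on a dense open subset of the box \cite{BCR}. Choose $(a,\bar w)$ in this subset, and substitute $x=a+\xi$ and $w=\bar w+C(a,\xi)$. Near $\xi=0$ we obtain $\varphi(\xi)=\sum_kh_k(\xi)^2$ with finitely many $C^2$ functions $h_k$. Each $h_k$ is $O(\|\xi\|^2)$, so $t^{-2}h_k(t\xi)$ tends to a quadratic form as $t\to0$. Hence $\varphi$ is a sum of squares, a contradiction.
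\end{proof}

In particular, the feasible set in this proof is not a spectrahedral shadow. Write its uncertain constraint as $g^0+u^\top\bar g\le0$. The robust constraint is equivalent to
\[
\mathcal G:=-\begin{pmatrix}g^0&\bar g^\top\\ \bar g&g^0I\end{pmatrix}\succeq0.
\]
For a unit vector $\zeta=(\zeta_0,\bar\zeta)$, we have $\zeta^\top\mathcal G\zeta=-(g^0+u^\top\bar g)$ with $u=2\zeta_0\bar\zeta\in U$. Thus $\mathcal G$ is matrix concave. It follows that strict matrix concavity cannot be weakened to matrix concavity in Nie's representation theorem \cite[Corollary~3.3]{Nie}, even if arbitrary semidefinite representations are allowed.

\section{Conclusion}\label{sect:5}

We showed that no choice of SDP extends the exact formulation of problem \eqref{RTCP} from SOS-convex to convex data. Already for quartics, the worst-case size at accuracy $\eps$ is $(1/\eps)^{\Theta(n)}$, which is the size of a grid up to the constant in the exponent. This happens on instances whose weighted-sum problems are solvable in polynomial time. Exponential size persists under polyhedral uncertainty, and exactness fails under ellipsoidal uncertainty.

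The constants $c$ and $\eps_0$ are very small, and we did not try to optimize them. The number of objectives in our instances grows linearly with $n$, which Lemma~\ref{lem:grid} shows to be necessary for such a bound. Our arguments do not determine the size needed for approximation under ellipsoidal uncertainty, or for a single convex polynomial without uncertainty.

\end{document}
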